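# Rate function and unbounded level compressibility at the band edge of weakly disordered regular random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of eigenvalues below a threshold for the Anderson model on a regular random graph of fixed connectivity $c=K+1\ge3$, with potentials uniform in $[-W/2,W/2]$. We let the size $N\to\infty$ first and $W\to0$ second. The threshold lies a distance $\delta$ above the apparent band edge, with $\delta$ between a doubly exponentially small scale and $W^2$. We prove that a deviation from the typical count by a fixed factor $\lambda>0$ has tail probability $\exp\{-6N(\delta/W)^2[(\lambda^{2/3}-1)^2+o(1)]\}$. For the symmetric interval with the same endpoint, the exponent for a deficit of eigenvalues is also explicit, and it is not convex. We then show that the bound $\kappa_2/\kappa_1<1$ on the level compressibility, found by Metz and Pérez Castillo in the bulk, cannot be extended to the edge, even up to a constant. With $\kappa_2$ defined as an upper limit in $N$, the supremum of $\kappa_2/\kappa_1$ over thresholds above $-2\sqrt K-W^{3/2}$ equals $\exp\exp[(\gamma_c+o(1))/\sqrt W]$, where $\gamma_c=\pi K^{1/4}\ln K/\sqrt2$.

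---

The number $\mathcal I_N[a,b]$ of eigenvalues in an interval has served as a measure of spectral rigidity since the work of Dyson and Mehta [1]. For disordered systems one usually considers its variance divided by its mean, the level compressibility. This ratio tends to zero for strongly repelling levels, equals one for Poisson levels, and takes intermediate values at an Anderson transition [2]. The Poisson value is thus commonly regarded as the upper end of the scale.

For sparse graphs, Metz and Pérez Castillo [3] computed the cumulant generating function of $\mathcal I_N$ by the replica method. They solved the resulting equations numerically and obtained rate functions by a Legendre transform. For the Anderson model on a regular random graph (RRG) they found a compressibility strictly between 0 and 1 in bulk intervals $[-L,L]$. They also observed asymmetric rate functions, which they related to the coexistence of localized and extended states. Later work treated short intervals [4,5] and the whole counting function [6]. On the rigorous side, large deviation principles for local neighborhoods [7,8] lead to infinite-dimensional variational problems. At weak disorder, the spectrum on the infinite tree is purely absolutely continuous [9], and a recent preprint obtains GOE local statistics inside the clean band [10]. To our knowledge, none of these works gives an explicit rate function for this model or decides whether its compressibility is bounded.

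In this paper we address both questions near the band edge at weak disorder. The density of states appears to vanish there well before the true edge, which is reached only by doubly exponential Lifshitz tails [11–13]. We prove that, even in exponentially rare samples, this apparent edge moves rigidly with the sample mean of the potentials. A collective motion of this kind is known for deformed Gaussian matrices [14,15] and for graphs of diverging degree [16], at the level of typical or moderate fluctuations. Here the degree is fixed, the deviations have speed $N$, and the edge must be resolved far beyond all orders in $W$. We obtain the rate function in closed form and show that the compressibility can be doubly exponentially large. No replica assumption is made.

We consider $\boldsymbol H=\boldsymbol A+\mathrm{diag}(\epsilon_1,\dots,\epsilon_N)$, where $\boldsymbol A$ is the adjacency matrix of a uniformly random simple $c$-regular graph and the $\epsilon_i$ are independent and uniform in $[-W/2,W/2]$. As in [3], probabilities and averages refer to both the graph and the potentials. For an interval $J$ let

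$$\kappa_1(J)=\lim_{N\to\infty}\frac{\langle\mathcal I_N(J)\rangle}{N},\qquad \kappa_2(J)=\limsup_{N\to\infty}\frac{\mathrm{Var}\,\mathcal I_N(J)}{N}.$$

We write $\bar\epsilon=N^{-1}\sum_i\epsilon_i$ and

$$K=c-1,\qquad a_c=\frac{cK^{1/4}}{\pi(K-1)^2},\qquad \gamma_c=\frac{\pi K^{1/4}\ln K}{\sqrt2}.$$

Throughout, $c\ge3$ and $\theta\in(0,1)$ are fixed, and

$$\exp\big(-e^{\theta\gamma_c/\sqrt W}\big)\le\delta\le W^2. \tag{1}$$

The symbol $o(1)$ refers to $W\to0$, uniformly in this range of $\delta$. The first result reduces the count to a single collective variable.

**Theorem 1.** *There is an energy $E_*=-2\sqrt K+O(W^2)$, depending on $c,\theta,W$, such that*

$$k_{\rm typ}:=\kappa_1(-\infty,E_*+\delta]=\tfrac23a_c\delta^{3/2}[1+o(1)]$$

*and the following holds. Fix $B,\xi>0$. For all sufficiently small $W$, all $\delta$ in (1), and all $N$ large enough depending on these parameters,*

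$$\mathrm{Prob}\left[|\bar\epsilon|\le B\delta,\ \left|\frac{\mathcal I_N(-\infty,E_*+\delta]}{Nk_{\rm typ}}-\Big(1-\frac{\bar\epsilon}{\delta}\Big)_+^{3/2}\right|>\xi\right]\le e^{-BN\delta^2/W^2}. \tag{2}$$

*The same bound holds for $\mathcal I_N[-E_*-\delta,\infty)$ with $\bar\epsilon$ replaced by $-\bar\epsilon$.*

The proof is in the Supplemental Material. To state the rate functions, let $\Psi[\mathcal E]$ denote either the upper or the lower limit of $-N^{-1}\ln\mathrm{Prob}[\mathcal E]$ as $N\to\infty$. The formulas hold for both.

**Theorem 2.** *Let $\delta$ satisfy (1).*

*(a) For fixed $\lambda>1$,*

$$\Psi\big[\mathcal I_N(-\infty,E_*+\delta]\ge\lambda Nk_{\rm typ}\big]=\frac{6\delta^2}{W^2}\big[(\lambda^{2/3}-1)^2+o(1)\big]. \tag{3}$$

*For fixed $0<\lambda<1$ the same formula holds with $\le$ in the event.*

*(b) Let $L=-E_*-\delta$ and $\phi(t)=\frac12[(1+t)_+^{3/2}+(1-t)_+^{3/2}]$. For fixed $\lambda>1$, let $t_\lambda>0$ solve $\phi(t_\lambda)=\lambda$. Then*

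$$\Psi\big[N-\mathcal I_N[-L,L]\ge2\lambda Nk_{\rm typ}\big]=\frac{6\delta^2}{W^2}\big[t_\lambda^2+o(1)\big]. \tag{4}$$

*For fixed $0<\lambda<1$ and the event with $\le$, the ratio of $\Psi$ to $\delta^2/W^2$ tends to infinity.*

*Proof.* The potentials have variance $W^2/12$, and $\delta/W\to0$. Cramér's theorem therefore gives $\Psi[\pm\bar\epsilon\ge t\delta]=6t^2(\delta/W)^2[1+o(1)]$ for fixed $t>0$. For large $B$, the event $|\bar\epsilon|>B\delta$ and the events in (2) have larger exponents than those in question. Outside them, the normalized counts in (a) and (b) are within $\xi$ of $(1-\bar\epsilon/\delta)_+^{3/2}$ and $\phi(\bar\epsilon/\delta)$, respectively. The function $\phi$ is even and increases strictly from $\phi(0)=1$ on $[0,\infty)$. Letting $\xi\to0$ and $B\to\infty$ gives all the assertions. ∎

A Poisson variable with the same mean has exponent $k_{\rm typ}(\lambda\ln\lambda-\lambda+1)$. The exponent (3) differs from this by a factor of order $\sqrt\delta/W^2$, so deviations are far more likely than for independent levels once $\delta\ll W^4$. The function (3) is also asymmetric, although the limiting operator has no localized spectrum [9].

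For the symmetric interval, note that $\phi(t)=1+\frac38t^2+\frac3{128}t^4+\cdots$ has positive coefficients on $[0,1]$. Hence $t_\lambda^2$ is strictly concave for $1<\lambda<\sqrt2$. A convex rate function would give a tail exponent convex in $\lambda$, and (4) at three fixed values of $\lambda$ excludes this for small $W$. The Legendre transform used in [3] thus cannot give the full rate function for these intervals.

We turn to the variance, which requires a separate argument.

**Theorem 3.** *(a) For all small $W$ and every $\delta$ in (1), there are thresholds $L_1,L_2$ within $\delta^2$ of $E_*+\delta$ such that*

$$\frac{\kappa_2}{\kappa_1}(-\infty,L_1]\ge[1-o(1)]\frac{a_cW^2}{8\sqrt\delta},\qquad \frac{\kappa_2}{\kappa_1(1-\kappa_1)}[L_2,-L_2]\ge\frac{W^4}{C\sqrt\delta}, \tag{5}$$

*where $C$ depends only on $c$.*

*(b) With $L_W=2\sqrt K+W^{3/2}$,*

$$\lim_{W\to0}\sqrt W\,\ln\ln\sup_{L\ge-L_W}\frac{\kappa_2}{\kappa_1}(-\infty,L]
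=\lim_{W\to0}\sqrt W\,\ln\ln\sup_{1\le L\le L_W}\frac{\kappa_2}{\kappa_1(1-\kappa_1)}[-L,L]=\gamma_c. \tag{6}$$

For $c=3$ one has $\gamma_c\approx1.83$. The variance in the first bound of (5) coincides with the inverse curvature of the limiting function (3) at its minimum. The denominator $\kappa_1(1-\kappa_1)$ is the variance per site of the binomial law, which represents uncorrelated levels in [3].

We close with the scope of these results. They do not contradict the bulk findings of [3], and we do not show $\kappa_2>\kappa_1$ for any symmetric interval. They show that no bound on $\kappa_2/\kappa_1$ can hold uniformly over intervals and disorder strengths. We have not proved a pointwise upper bound matching (5), and (6) does not cover thresholds deep in the Lifshitz tail.

## References

[1] F. J. Dyson and M. L. Mehta, J. Math. Phys. **4**, 701 (1963).
[2] J. T. Chalker, V. E. Kravtsov and I. V. Lerner, JETP Lett. **64**, 386 (1996).
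[3] F. L. Metz and I. Pérez Castillo, Phys. Rev. Lett. **117**, 104101 (2016).
[4] F. L. Metz and I. Pérez Castillo, arXiv:1703.10623.
[5] K. S. Tikhonov and A. D. Mirlin, arXiv:1810.11444.
[6] E. Guzmán-González and I. Pérez Castillo, arXiv:2606.17868.
[7] C. Bordenave and P. Caputo, Probab. Theory Relat. Fields **163**, 149 (2015).
[8] I.-H. Chen, I. Lee, K. Ramanan and S. Yasodharan, arXiv:2603.01322.
[9] R. Drogin and C. K. Smart, arXiv:2511.10564.
[10] OpenAI, *Fixed-energy universality for weak Anderson disorder on random regular graphs*, preprint (2026), github.com/openai/math.
[11] J. D. Miller and B. Derrida, J. Stat. Phys. **75**, 357 (1994).
[12] G. Biroli, G. Semerjian and M. Tarzia, Prog. Theor. Phys. Suppl. **184**, 187 (2010).
[13] V. Bapst and G. Semerjian, arXiv:1104.5637.
[14] K. Johansson, Probab. Theory Relat. Fields **138**, 75 (2007).
[15] S. Wang and G. Yang, arXiv:2608.26745.
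[16] J. Huang, B. Landon and H.-T. Yau, arXiv:1712.03936; Y. He and A. Knowles, arXiv:2005.02254.
[17] N. C. Wormald, in *Surveys in Combinatorics* (1999), pp. 239–298.
[18] P. Biane, Indiana Univ. Math. J. **46**, 705 (1997).
[19] R. Froese, D. Hasler and W. Spitzer, Commun. Math. Phys. **269**, 239 (2007).
[20] J. Banks, J. Breuer, J. Garza-Vargas, E. Seelig and B. Simon, arXiv:2309.00437.

---

# Supplemental Material

## I. Conventions and standard facts

We divide all energies by $\sqrt K$. Then $H=A/\sqrt K+\mathrm{diag}(v)$, with $v_i$ uniform in $[-w,w]$ and $w=W/(2\sqrt K)$. Put

$$R=\frac{\pi}{2\sqrt w},\qquad a=\frac{cK}{\pi(K-1)^2},\qquad \delta_0=\frac{e^{-K^{\theta R}}}{\sqrt K},\qquad \eta_0=\delta_0^{10}.$$

Then $K^R=e^{\gamma_c/\sqrt W}$, the range (1) becomes $\delta_0\le\delta\le4\sqrt K\,w^2$, and $a$ replaces $a_c$. We always take $w$ small. Constants $C$ depend only on $c,\theta$ unless stated otherwise. A quantity is *negligible* if it is $O(\delta_0^m)$ for every fixed $m$.

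The RRG converges locally to the regular tree, whose integrated density of states $n(E)=\kappa_1(-\infty,E]$ is continuous [13, Sec. II]. For $z=E+i\eta$ with $\eta>0$, let $g$ be the resolvent element at the root of the $K$-ary tree. Let $G(t)$ be the diagonal resolvent element on the $c$-regular tree at a site of potential $t$. Then

$$g=\frac1{v-z-\mathrm{av}\,g_j},\qquad G(t)=\frac1{t-z-K^{-1}\sum_{j=1}^cg_j}, \tag{S1}$$

where $\mathrm{av}$ is the average over the $K$ children and the $g_j$ are independent copies of $g$. The sign of $A$ plays no role in the proof of Theorem 1, so its last assertion follows by considering $-H$.

**Lemma 1.** *(a) There are $\rho_N\to\infty$ and $\xi_N\to0$ such that, outside an event of superexponentially small probability, all but $\xi_NN$ balls of radius $\rho_N$ are trees.*

*(b) There is $\iota>0$ such that, for fixed $q\in(0,1/2)$ and outside an event of probability $\exp[-\frac14Nq\ln(1/q)+o(N)]$, every vertex set $U$ with $qN\le|U|\le N/2$ has at least $\iota|U|$ boundary edges.*

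*(c) $\mathrm{Var}\,\mathcal I_N(J)\le CN$ for every interval $J$.*

*Proof.* We may use the pairing model, which is simple with probability bounded below [17].

(a) Fix a radius $\rho$. If a positive fraction of the balls contain cycles, there are $m=\lfloor\xi'N\rfloor$ disjoint cycles of length at most $2\rho+1$, for some small $\xi'>0$. The expected number of such families is at most $C_\rho^m/m!$. A diagonal argument gives $\rho_N$ and $\xi_N$.

(b) A given set of $2m$ half-edges is paired within itself with probability $\binom{cN/2}{m}/\binom{cN}{2m}\le\binom{cN/2}{m}^{-1}$. Sum this over sets $U$ of size $\alpha N$ and over choices of fewer than $\iota|U|$ outgoing half-edges. With $\mathsf s$ the binary entropy, concavity bounds the resulting exponent per site by

$$\mathsf s(\alpha)+c\alpha\,\mathsf s(\iota/c)-\tfrac12(c-\iota)\mathsf s(\alpha).$$

Since $\alpha\le\mathsf s(\alpha)$ and $c\ge3$, this is at most $-\mathsf s(\alpha)/4\le-\frac14q\ln(1/q)$ for small $\iota$.

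(c) Changing one potential or switching two pairs is a perturbation of rank at most four. The bounded-difference martingale estimate [17] applies. ∎

## II. The cavity Green function near the edge

**Proposition 2.** *There is $E_*=-2+O(w^2)$ with the following property. Suppose that*

$$E\ge E_*,\qquad\eta\ge\eta_0,\qquad|z-E_*|\le w^{7/4}, \tag{S2}$$

*and let $\beta=\mathrm{Re}\sqrt{z-E_*}$. Then $\mathbb E|\mathrm{Im}\,g-\beta|\le C\sqrt w\,\beta$. Outside an event of negligible probability,*

$$|g-1|\le C\sqrt w,\qquad\mathrm{Im}\,g\le C\beta. \tag{S3}$$

Note that (S2) implies $\eta\le|z-E_*|\le2\beta^2$. The proof truncates the recursion and parametrizes it by the mean of its denominator, as in the subordination equation for deformed semicircle laws [18].

*Step 1: a truncated recursion.* Fix $\theta<\theta_1<\theta_2<1$. Choose $b<1$ so close to 1 that $\Lambda=b^{-2}$ satisfies $\Lambda^2<4/3$ and $(K/\Lambda^2)^{\theta_2}>K^{\theta_1}$. Put

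$$T=\lfloor\theta_2R\rfloor,\qquad p=\exp(-K^{\theta_1R}),\qquad r=w^{3/4}.$$

Every positive power of $p$ is negligible, and so is $K^Tp$.

Fix $b_1\in(b,1)$ and a smooth function $h$ with $0\le h'\le1$, constant on $(-\infty,b]$, and equal to $t$ for $t\ge b_1$. Then $h(t)\ge\max(t,b)$. Define

$$f(u)=\frac1{h(\mathrm{Re}\,u)+i\,\mathrm{Im}\,u}.$$

Its differential has norm at most $|f|^2\le\Lambda$, its second derivatives are bounded, and $\ln|f|$ is Lipschitz.

For $s\in\mathbb C$, start from $x^{(0)}=0$ and iterate on the $K$-ary tree

$$u^{(t+1)}=s+v-\mathrm{av}\big(x_j^{(t)}-\mathbb Ex^{(t)}\big),\qquad x^{(t+1)}=f(u^{(t+1)}).$$

The children are independent and the summands are centered, so successive differences contract in $L^2$ by $\Lambda/\sqrt K<1$. The iterates therefore converge in $L^2$, uniformly in $s$. The limit at each vertex is a fixed function of the potentials in its subtree, and

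$$x=f(u),\qquad u=\zeta(s)+v-\mathrm{av}\,x_j,\qquad\zeta(s):=s+\mathbb Ex. \tag{S4}$$

We have $\mathbb Eu=s$ and $\mathrm{Var}\,u\le w^2+(\Lambda^2/K)\mathrm{Var}\,u$. Thus $u$ and $x$ have variance $O(w^2)$. On the disc $|s-1|\le r$, to which we now restrict $s$, Taylor's formula gives

$$\zeta(s)=s+1/s+O(w^2)=2+O(w^{3/2}),\qquad\|x-1\|_2\le Cr. \tag{S5}$$

*Step 2: the truncation is rarely active.* Let $\psi(t)=\int_0^t\max(1-\tau,b)^{-2}d\tau$. This function is increasing and $\Lambda$-Lipschitz, has a Lipschitz derivative, and equals $t/(1-t)$ for small $t$. Integrating along the segment from 1 to $u$ gives $|f(u)-1|\le\psi(|u-1|)$. With $w_1=w+Cw^{3/2}$, it follows that

$$|x-1|\le\psi\big(w_1+\mathrm{av}|x_j-1|\big).$$

Set $X=|x-1|$ at depth $T$, and define $X=\psi(w_1+\mathrm{av}X_j)$ at smaller depths. Then $|x-1|\le X$. At every level $\mathrm{Var}X\le Cw^2$, since $\Lambda^2/K<1$. The mean $\mu_k$ of $X$ at depth $T-k$ hence obeys

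$$\mu_0\le Cr,\qquad\mu_{k+1}\le\psi(w_1+\mu_k)+Cw^2.$$

Let $\sqrt w\,\alpha_k$ solve the corresponding equalities, so that $\mu_k\le\sqrt w\,\alpha_k$. While $\alpha_k$ stays bounded,

$$\alpha_{k+1}=\alpha_k+\sqrt w\,(1+\alpha_k^2)+O(w),\qquad\alpha_0=O(w^{1/4}).$$

This is an Euler scheme for $\alpha'=1+\alpha^2$. Because $T\sqrt w\le\theta_2\pi/2$, the discrete Gronwall inequality gives $\alpha_k=\tan(k\sqrt w)+o(1)$ for $k\le T$. In particular $\mu_T\le C\sqrt w$.

Each of the $K^T$ independent values at depth $T$ affects $X$ at the root by at most $3(\Lambda/K)^T$. McDiarmid's inequality gives

$$\mathrm{Prob}\big[|x-1|>C\sqrt w\big]\le\exp\big[-\tfrac29w(K/\Lambda^2)^T\big]\le p. \tag{S6}$$

Outside this event $\mathrm{Re}\,u\ge1-C\sqrt w$. By uniform $L^2$ convergence, $\mathrm{Prob}[\mathrm{Re}\,u^{(t)}\le b_1]\le2p$ for all large $t$, uniformly in $s$.

*Step 3: $\zeta$ is almost holomorphic.* Let $\partial$ be a unit directional derivative in $s$. Differentiating the iteration gives $\|\partial u^{(t+1)}\|_2\le1+\Lambda K^{-1/2}\|\partial u^{(t)}\|_2$, so these norms are bounded. For independent centered copies $Y_j$ one has $\mathbb E|\mathrm{av}Y_j|^4\le K^{-3}\mathbb E|Y|^4+3(\mathbb E|Y|^2)^2$. Hence $\|\partial u^{(t+1)}\|_4\le C+\Lambda K^{-3/4}\|\partial u^{(t)}\|_4$, and these norms are bounded too.

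Let $\bar\partial=\partial/\partial\bar s$. On the event $\mathrm{Re}\,u^{(t)}>b_1$ we have $\bar\partial x^{(t)}=-(x^{(t)})^2\bar\partial u^{(t)}$. Using Hölder's inequality on the complement, we obtain for large $t$

$$\|\bar\partial x^{(t+1)}\|_2\le\Lambda K^{-1/2}\|\bar\partial x^{(t)}\|_2+Cp^{1/4}.$$

Apply the Cauchy–Pompeiu formula to $s+\mathbb Ex^{(t)}$ and let $t\to\infty$. The holomorphic function

$$\Phi(s)=\frac1{2\pi i}\oint_{|s'-1|=r}\frac{\zeta(s')}{s'-s}\,ds'$$

then satisfies $|\Phi-\zeta|\le Cp^{1/4}$ in the open disc. It is real for real $s$, because $\zeta(\bar s)=\overline{\zeta(s)}$.

For $|s-1|\le r/2$, (S5) and Cauchy's estimates give $\Phi'=1-s^{-2}+O(w^{5/4})$ and $\Phi''=2+O(\sqrt w)$. So $\Phi$ has a real critical point $s_*=1+O(w^{5/4})$. We define

$$E_*=-\Phi(s_*)=-2+O(w^2).$$

Taylor's formula gives $\Phi(s)=-E_*+(s-s_*)^2\Phi_2(s)$, with $\Phi_2=1+O(\sqrt w)$. For $z$ in (S2), the map

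$$s\mapsto s_*-i\sqrt{z-E_*}\;\Phi_2(s)^{-1/2}$$

sends the disc $|s-1|\le r/2$ continuously into itself. From now on $s$ is one of its fixed points. Then $\Phi(s)=-z$ and

$$\beta':=-\mathrm{Im}\,s=\beta[1+O(\sqrt w)].$$

The point $z'=-\zeta(s)$ differs negligibly from $z$. In particular $\eta'=\mathrm{Im}\,z'\in[\eta/2,2\eta]$.

*Step 4: the imaginary part.* Put $y=\mathrm{Im}\,x$. The truncation changes only the real part of $u$, so

$$y=|x|^2(\eta'+\mathrm{av}\,y_j),\qquad\eta'+\mathbb Ey=\beta'. \tag{S7}$$

Therefore $\|y-\beta'\|_2\le\beta'\||x|^2-1\|_2+\Lambda K^{-1/2}\|y-\beta'\|_2$, which gives

$$\|y-\beta'\|_2\le Cr\beta'. \tag{S8}$$

In particular $\mathrm{Prob}[y<0]\le Cr^2$. The negative part satisfies $y_-\le\Lambda\,\mathrm{av}(y_j)_-$, whence

$$\mathbb Ey_-^2\le\Lambda^2\big(K^{-1}+\mathrm{Prob}[y<0]\big)\mathbb Ey_-^2.$$

The prefactor is less than one, so $y\ge0$ almost surely.

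Let $\bar y$ be the average of $y$ at depth $T$. Iterating (S7) gives $y\le\Pi\,(T\eta'+\bar y)$, where $\Pi=\max(1,\max_i|x_i|)^{2T}\le\Lambda^T$ and $i$ ranges over depths less than $T$. Also $T\eta'\le\beta$. For $m=2\lceil K^{\theta_1R}\rceil$, symmetrization and Khintchine's inequality give

$$\|\bar y-\mathbb Ey\|_m\le2\sqrt m\,K^{-T/2}\|y\|_m\le2\sqrt{m(\Lambda^2/K)^T}\,\big(3\beta+\|\bar y-\mathbb Ey\|_m\big).$$

The square root tends to zero. Thus $\|\bar y-\mathbb Ey\|_m\le\beta/e$, and $\mathrm{Prob}[\bar y>3\beta]\le e^{-m}\le p$. By (S6), $\Pi\le(1+C\sqrt w)^{2T}\le C$ except with probability $K^Tp$. Hence $y\le C\beta$ outside an event of negligible probability.

*Step 5: removing the truncation.* Take $g$ at $z'$, with the same potentials as $x$. We use a one-sided version of the hyperbolic distance of [19], namely $D=|g-x|^2/\mathrm{Im}\,g$. It is bounded for fixed $z'$. Let $\Delta=h(\mathrm{Re}\,u)-\mathrm{Re}\,u$, so that $0\le\Delta\le C$ and $\mathrm{Prob}[\Delta\ne0]\le p$. Equations (S1) and (S4) give

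$$g-x=gx\,[\Delta+\mathrm{av}(g_j-x_j)],\qquad\mathrm{Im}\,g=|g|^2(\eta'+\mathrm{av}\,\mathrm{Im}\,g_j).$$

By the Cauchy–Schwarz inequality,

$$D\le|x|^2\big(\Delta^2/\eta'+\mathrm{av}D_j\big). \tag{S9}$$

Fix a ray $i_0,i_1,\dots$ from the root, and put $\Pi_t=\prod_{k\le t}|x_{i_k}|^2$ and $\Pi_{-1}=1$. Iterating (S7) and using $y\ge0$ gives $\sum_t\mathbb E\Pi_t\le C/\eta'$. The remainder in the iteration of (S9) therefore vanishes, and

$$\mathbb ED\le\frac1{\eta'}\sum_{t\ge0}\mathbb E\big[\Pi_t\Delta_{i_t}^2\big].$$

Resample the potentials in the subtree rooted at $i_t$. For $k<t$ this changes $u_{i_k}$ by at most $4(\Lambda/K)^{t-k}$. Since $\ln|f|$ is Lipschitz, $\Pi_{t-1}$ changes by a bounded factor. The resampled product is independent of the original $\Delta_{i_t}$, so $\mathbb E[\Pi_t\Delta_{i_t}^2]\le Cp\,\mathbb E\Pi_{t-1}$.

It follows that $\mathbb ED\le Cp/\eta^2$ and $\mathbb E|g(z')-x|^2\le Cp/\eta^3$. Moreover $|g(z)-g(z')|\le2|z-z'|/\eta^2$. Thus $\|g(z)-x\|_2$ is negligible, and (S6) and Step 4 prove the proposition. ∎

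## III. The typical count

Let $G_*=K/(K-1)$. If the $c$ cavity functions in (S1) satisfy (S3), then $G(t)=G_*+O(\sqrt w)$ for $|t|\le w$. We also have $\mathrm{Im}\,G=|G|^2(\eta+K^{-1}\sum_j\mathrm{Im}\,g_j)$. The exceptional event contributes negligibly, since $|G|\le1/\eta_0$. Therefore, for $z$ in (S2) and $|t|\le w$,

$$\begin{aligned}\Gamma(t)&:=\mathbb E\,\mathrm{Im}\,G(t)=\pi a\beta\,[1+O(\sqrt w)],\\ \Gamma'(t)&=-\mathbb E\,\mathrm{Im}[G(t)^2]=-2\pi aG_*\beta\,[1+O(\sqrt w)].\end{aligned} \tag{S10}$$

Let $n_\eta$ be the convolution of $n$ with the Poisson kernel of width $\eta$, so that $\pi n_\eta'(E)=\mathbb E\,\Gamma(v)$. For bounded independent, identically distributed potentials on the regular tree, Eq. (5.1) of [20] states that

$$\int\ln(E'-z)\,dn(E')=\Big(\frac c2-1\Big)\mathbb E\ln G(v)-\frac c2\,\mathbb E\ln g.$$

Its imaginary part gives $\pi n_\eta(E)\le\frac c2\mathbb E\arg g$. By (S3), $n_{\eta_0}(E_*)\le C\sqrt{\eta_0}$.

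Now integrate (S10) in $E$, starting from $E_*$, at $\eta=\eta_0$. The Poisson kernel has mass at most $\sqrt{\eta_0}$ outside $[-\sqrt{\eta_0},\sqrt{\eta_0}]$, and $n$ is monotone. We obtain

$$n(E_*+t)=\tfrac23a\,t_+^{3/2}[1+O(\sqrt w)]+O(\delta_0^5)\qquad\text{for }t\le w^{7/4}/4. \tag{S11}$$

This proves the formula for $k_{\rm typ}$.

## IV. Proof of the large deviation estimate (2)

We write a rare potential as a typical one plus a small perturbation, and show that only the mean of the perturbation matters.

Let $M$ be a large integer, chosen in terms of $B$ and $\xi$. We then take $w$ small, and finally $N$ large. Constants $C$ do not depend on $M$. For vectors we use the normalized product $(d,d')=N^{-1}\sum_id_id'_i$ and its norm.

Put $q=\delta^2/(M^4w^2)$. Since $q\le Cw^2$, the ratio of $q\ln(1/q)$ to $\delta^2/w^2$ tends to infinity. We may therefore discard the exceptional events of Lemma 1(a,b) and fix a graph with both properties.

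*Step 1: typical potentials.* Take $z=E_*+i\delta$, and define

$$\mathcal G=(H-z)^{-1},\qquad Q=\mathrm{Re}\,\mathcal G+\mathrm{Im}\,\mathcal G,\qquad S_{ij}=Q_{ij}^2,\qquad\mathcal L=\tfrac12(1-A/c).$$

Note that $S_{ij}=|\mathcal G_{ij}|^2+\mathrm{Im}(\mathcal G_{ij}^2)$. Call a vertex $j$ *good* if

$$\sum_iS_{ji}\le\frac C{\sqrt\delta},\qquad\sum_i|(\mathcal LS)_{ji}|\le\frac{C\sqrt w}{\sqrt\delta}. \tag{S12}$$

At any vertex, both sums are at most $2/\delta^2$.

On the infinite tree, $j$ is good whenever the $2c$ cavity functions on its incident edges satisfy (S3). Indeed, the first bound follows from $\sum_i|\mathcal G_{ji}|^2=\mathrm{Im}\,\mathcal G_{jj}/\delta$. For the second, let $i\ne j$ and let $k_1$ be the neighbor of $j$ in the direction of $i$. The factorization of the resolvent along paths gives

$$\mathcal G_{k_1i}^2=K\,\mathcal G_{ji}^2[1+O(\sqrt w)],\qquad\mathcal G_{ki}^2=K^{-1}\mathcal G_{ji}^2[1+O(\sqrt w)]$$

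for each of the other $K$ neighbors $k$. The same relations hold for the squared moduli. The leading coefficients sum to $K+1=c$, so $|(\mathcal LS)_{ji}|\le C\sqrt w\,|\mathcal G_{ji}|^2$. The term $i=j$ is $O(1)$, which is also allowed by (S12).

Approximating $(E'-z)^{-1}$ uniformly by polynomials approximates the rows of $\mathcal G$ in $\ell^2$, and hence those of $S$ in $\ell^1$. Both sums in (S12) are thus uniform limits of functions of a finite neighborhood of $j$. Double the constants in (S12). By Lemma 1(a) and the law of large numbers, the following hold with probability tending to one:

- at most $\delta^{10}N$ vertices are not good;
- $\sup_E|\mathcal I_N(-\infty,E]/N-n(E)|\le\delta^5$;
- the sample mean of the potentials is at most $\delta^2$ in modulus.

Call such potentials *typical*. The uniform measure on $[-w,w]^N$ is a $w$-Lipschitz image of the standard Gaussian measure. By Gaussian concentration, outside an event of probability $2\exp[-NM^2\delta^2/(Cw^2)]$ we can write

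$$v=v^\circ+d,\qquad v^\circ\text{ typical},\qquad\|d\|\le M\delta,\qquad\|d\|_\infty\le2w.$$

For large $M$ this exceptional event can also be discarded. The rest of the proof is deterministic. The matrices $Q$ and $S$ now refer to the Hamiltonian $H^\circ$ with potential $v^\circ$. Let $\bar d$ be the mean of $d$ and put $d^\circ=d-\bar d$.

*Step 2: decomposing the perturbation.* Put $\ell=M^6$ and

$$e=(1-\mathcal L)^\ell d^\circ,\qquad\varphi=\sum_{t=0}^{\ell-1}(1-\mathcal L)^td^\circ.$$

Then $d^\circ=\mathcal L\varphi+e$. The matrix $1-\mathcal L$ is stochastic and has spectrum in $[0,1]$. Hence $e$ has mean zero, and

$$\|\varphi\|\le\ell M\delta,\quad\|\varphi\|_\infty\le4\ell w,\quad\|e\|_\infty\le4w,\quad(e,\mathcal Le)\le M^2\delta^2/\ell.$$

Clip $e$ at its $\lceil qN\rceil$-th largest and smallest values, obtaining $e'$. This does not increase the Dirichlet form, and $\|e-e'\|^2\le Cqw^2$. Every nontrivial level set $\{e'>t\}$ and its complement contain at least $qN$ vertices.

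The usual proof of Cheeger's inequality uses only the expansion of these level sets. With Lemma 1(b), it bounds the empirical variance of $e'$ by $C(e',\mathcal Le')$. Therefore

$$\|e\|^2\le C\big(M^2\delta^2/\ell+qw^2\big)\le C\delta^2/M^4.$$

*Step 3: a Hilbert–Schmidt bound.* Let $V=\mathrm{diag}(d^\circ)$. Then

$$N^{-1}\mathrm{Tr}(QVQV)=(d^\circ,Sd^\circ)=(e,Sd^\circ)+(\varphi,\mathcal LSd^\circ).$$

To each term we apply the inequality

$$\Big|\sum_{j,i}a_jF_{ji}b_i\Big|^2\le\Big(\sum_{j,i}a_j^2|F_{ji}|\Big)\Big(\sum_{j,i}|F_{ji}|b_i^2\Big).$$

The row sums are controlled by (S12). The matrix $S$ is symmetric, and each absolute column sum of $\mathcal LS$ is at most the corresponding one of $S$. Vertices that are not good contribute at most $CN\ell^2\delta^8$ to each factor. For small $w$ we get

$$N^{-1}\mathrm{Tr}(QVQV)\le C\delta^{3/2}\big(M^{-1}+w^{1/4}M^8\big)\le C\delta^{3/2}/M. \tag{S13}$$

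*Step 4: counting eigenvalues.* We finish with a Birman–Schwinger argument. Let $X=H^\circ-E_*$, so that $Q=(X+\delta)/(X^2+\delta^2)$. Let $P$ be the spectral projection onto $X\ge0$. By (S11), $1-P$ has rank at most $CN\delta^5$. Since $Q$ has operator norm at most $2/\delta$, (S13) remains true with $PQ$ in place of $Q$.

On the range of $P$ we have $Q\ge(X+\delta)^{-1}$. Working in an eigenbasis of $X$, we see that the operator

$$Z=(X+\delta)^{-1/2}PVP(X+\delta)^{-1/2}$$

on this range satisfies $\mathrm{Tr}Z^2\le CN\delta^{3/2}/M$.

Put $\tau=M^{-1/4}$. At most $CN\delta^{3/2}M^{-1/2}$ eigenvalues of $Z$ exceed $\tau$ in modulus. After a perturbation of that rank, $PVP$ lies between $-\tau(X+\delta)$ and $\tau(X+\delta)$. By interlacing and the min–max principle, the fraction of eigenvalues of $X+V$ in $(-\infty,t]$ lies between

$$n\Big(E_*+\frac{t-\tau\delta}{1+\tau}\Big)-\frac{C\delta^{3/2}}{\sqrt M}\qquad\text{and}\qquad n\Big(E_*+\frac{t+\tau\delta}{1-\tau}\Big)+\frac{C\delta^{3/2}}{\sqrt M}.$$

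Now $H-E_*=X+V+\bar d$, and $\bar d$ is within $\delta^2$ of the sample mean $\bar v$. Take $t=\delta-\bar d$. If $|\bar v|\le B\delta$, then (S11) gives

$$\Big|N^{-1}\mathcal I_N(-\infty,E_*+\delta]-\tfrac23a(\delta-\bar v)_+^{3/2}\Big|\le C_BM^{-1/4}\delta^{3/2}.$$

Choosing $M$ large proves (2). ∎

## V. Proof of Theorem 3

*Lower bounds.* Let $\chi(v)$ be either $v$ or $v^2-w^2/3$, and put $\sigma^2=\mathbb E\chi^2$. Apply the Cauchy–Schwarz inequality to the covariance of an eigenvalue count $\mathcal I$ with $\sum_i\chi(v_i)$. Since the sites are exchangeable,

$$\sqrt{\mathrm{Var}\,\mathcal I/N}\ge|\mathbb E[\mathcal I\chi(v_1)]|/\sigma. \tag{S14}$$

Take $z=E_*+\delta+i\eta_0$, so that $\beta=\sqrt\delta\,[1+o(1)]$. The average of $\mathcal I_N(-\infty,L]$ over $L$ against the Poisson kernel at $z$ is $J_N=-\pi^{-1}\mathrm{Im}\,\mathrm{Tr}\ln(H-z)$. Its derivative in $v_1$ is $-\pi^{-1}\mathrm{Im}(H-z)^{-1}_{11}$. Local convergence gives

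$$\lim_{N\to\infty}\mathbb E[J_N\chi(v_1)]=-\frac1\pi\,\mathbb E\Big[\chi(v)\int_0^v\Gamma(t)\,dt\Big]. \tag{S15}$$

For $\chi=v$, (S10) shows that this equals $-a\sqrt\delta\,\sigma^2[1+o(1)]$.

Average (S14) over $L$ against the same kernel. By Lemma 1(c), thresholds farther than $\sqrt{\eta_0}$ from $E_*+\delta$ contribute at most $C\sqrt{\eta_0}$, and the reverse Fatou lemma applies to the others. Some $L_1$ within $\sqrt{\eta_0}$ of $E_*+\delta$ therefore satisfies

$$\kappa_2(-\infty,L_1]\ge[1-o(1)]\,a^2\delta w^2/3.$$

Dividing by (S11) and restoring units gives the first bound in (5).

For $\chi=v^2-w^2/3$, the term $\Gamma(0)v$ in the integral is orthogonal to $\chi$. The second line of (S10) shows that (S15) equals $aG_*\sqrt\delta\,\sigma^2[1+o(1)]$, with $\sigma^2=4w^4/45$. Since $\chi$ is even, $-H$ gives the same limit. For $L<0$, the counts of $H$ and $-H$ below $L$ add up almost surely to $N-\mathcal I_N[L,-L]$. The same averaging yields $L_2$ with

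$$\kappa_2[L_2,-L_2]\ge[1-o(1)]\,4a^2G_*^2\delta\sigma^2.$$

Since $1-\kappa_1[L_2,-L_2]=2n(L_2)$, the second bound in (5) follows.

Taking the smallest $\delta$ in (1) and then letting $\theta\uparrow1$ shows that both lower limits in (6) are at least $\gamma_c$.

*Upper bounds.* We use a radial trial function of the kind familiar from Lifshitz tail estimates [12,13]. Fix $\vartheta>1$, on which constants may now depend. Let $\alpha(\tau)=\sin(\tau/\vartheta)$ for $0\le\tau\le\vartheta\pi/2$. Let it then decrease linearly to zero over a length $B$ and vanish afterwards.

On a rooted $K$-ary subtree, give each vertex at depth $k$ the amplitude $(-1)^kK^{-k/2}\alpha_k$, where $\alpha_k=\alpha(k\sqrt w)$. The squared norm of this vector is $O(w^{-1/2})$. Its quadratic form for $H+2$ is

$$\sum_k(\alpha_{k+1}-\alpha_k)^2+\sum_k\bar v_k\alpha_k^2,$$

where $\bar v_k$ is the mean potential at depth $k$.

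Suppose that $v_i\le-w/\vartheta$ at all depths up to $\vartheta R$, and that the remaining part of the second sum is nonpositive. By independence and symmetry, this has probability at least $\frac12\exp(-CK^{\vartheta R})$. The form is then at most

$$\sqrt w\,\Big[\frac\pi{4\vartheta}+\frac1B-\frac\pi4+o(1)\Big].$$

For a large fixed $B$, the Rayleigh quotient of $H$ is thus at most $-2-w/C$.

With high probability the RRG contains at least $NK^{-C/\sqrt w}$ induced copies of this finite tree that are pairwise disjoint and nonadjacent. The law of large numbers and the min–max principle give

$$n(-2-w/C)\ge\exp(-CK^{\vartheta R}).$$

In the original units, this energy lies below $-L_W$ for small $W$. Also $\kappa_1[-1,1]\ge1/C$, by comparison with the Kesten–McKay law at $W=0$. Lemma 1(c) now bounds both suprema in (6) by $\exp(Ce^{\vartheta\gamma_c/\sqrt W})$. Letting $\vartheta\downarrow1$ completes the proof. ∎
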